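# ON THE BEST POSSIBLE RATES OF DISCREPANCY PRINCIPLES WITH LIMITED LOOK-AHEAD FOR BOX-CONSTRAINED LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularization of linear least-squares problems with two-sided pointwise bounds and data that need not be attainable. The solution satisfies a source condition on one part of the domain and a measure condition with unknown exponent $\kappa\in(0,1]$ on the rest. D. and G. Wachsmuth asked whether their discrepancy principle for bang-bang solutions extends to this situation. We determine the best worst-case convergence exponents of deterministic parameter choice rules which, when they return $\alpha$, use no regularization parameter much smaller than $\alpha^\gamma$. Let $\gamma=1$, let $\delta$ be the noise level, and require the classical rate $\delta^{1/2}$ under the global source condition. Then the best exponent is $\kappa/2$ for rules that see only the regularization path. It is $3\kappa/(4+2\kappa)$ for rules that access the operator through $\delta^{-o(1)}$ evaluations and exact regularized solves with arbitrary data. In both classes, the optimal exponent $\kappa/(1+\kappa)$ can be reached for all $\kappa\le1$ at once if and only if $\gamma\ge2$.

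**Key words.** discrepancy principle, inequality constraints, non-attainable data, source condition, active set, lower bounds

**AMS subject classifications.** 49N45, 65J20, 65K10

## 1. Introduction.

This article is about the choice of the regularization parameter for the problem

$$\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_Y^2\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega. \tag{P}$$

The operator $\mathcal S:L^2(\Omega)\to Y$ is linear and continuous, and its adjoint maps into $L^\infty(\Omega)$. Only data $z_\delta$ with $\|z-z_\delta\|_Y\le\delta$ are available. A solution $u_0$ is approximated by the minimizer $u_\alpha^\delta$ of

$$\tfrac12\|\mathcal Su-z_\delta\|_Y^2+\tfrac\alpha2\|u\|_{L^2}^2$$

under the same constraints. In general $\mathcal Su_0\ne z$, and so Morozov's discrepancy principle is not available.

D. and G. Wachsmuth [12] introduced a regularity assumption for (P) which splits $\Omega$ into two sets $I$ and $A$. A projected source condition holds on $I$. On $A$ the constraints are active, and the set where the adjoint state has modulus less than $\epsilon$ has measure $O(\epsilon^\kappa)$. For $\kappa\le1$ they obtained the rate $\delta^{\kappa/2}$ with an a-priori choice of $\alpha$ [12, Theorem 3.18]. For $A=\Omega$ they obtained the same rate with a new discrepancy principle [12, Theorem 4.7]. Its extension to $A\ne\Omega$ is posed as an open problem in [12, Section 4].

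Later work includes parameter choices for discretized bang-bang problems [11] and an a-priori stopping rule for the Bregman iteration [9]. Von Daniels [2, Theorem 11] improved the regularization error to $O(\alpha^{\kappa/2})$ for $\kappa\le1$. The noise error is at most $\delta/(2\sqrt\alpha)$. Hence the choice $\alpha=\delta$ already gives the rate $\delta^{\kappa/2}$, and knowledge of $\kappa$ gives $\delta^{\kappa/(1+\kappa)}$.

By the same two estimates, Lepskii's balancing principle [6] reaches the latter rate without knowledge of $\kappa$. However, it solves problems with parameters down to about $\delta^2$, even when it finally returns $\alpha\approx\delta$. A discrepancy principle decreases $\alpha$ and stops, and never meets these badly conditioned problems. We ask how accurate such a rule can be.

We say that a rule has *look-ahead* $\gamma\ge1$ if, when it returns $\alpha$, it has used only parameters $\lambda\ge\alpha^\gamma\delta^{o(1)}$. We study two classes of deterministic rules.

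- A *path rule* sees the controls, states and adjoint states of the regularized problems for all these $\lambda$. The rule of [12] is a path rule with $\gamma=1$.
- A *black-box rule* may evaluate $\mathcal S$ and $\mathcal S^\star$, and may solve regularized problems exactly with arbitrary data and reference elements. It may do so $\delta^{-o(1)}$ times.

For $s\in(0,\frac12]$ we put $t:=\gamma(1-s)$ and

$$R_{\rm p}(\kappa):=\min\Big\{s,\ \frac{\kappa}{1+\kappa},\ \kappa t\Big\},\qquad R_{\rm b}(\kappa):=\min\Big\{s,\ \frac{\kappa}{1+\kappa},\ \frac{\kappa(1+t)}{2+\kappa}\Big\}. \tag{1.1}$$

For each $s$ we give a path rule with error $O(\delta^{R_{\rm p}(\kappa)})$ and a black-box rule with error $O(\delta^{R_{\rm b}(\kappa)})$, for all $\kappa\in(0,1]$ simultaneously (Theorem 3.2). Our main result is the converse (Theorem 4.7). For every rule in either class there is an $s$ such that its worst-case exponents are at most those in (1.1).

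In particular, no rule in these classes with $\gamma=1$ is order optimal for two different values of $\kappa\le1$. In this sense the question of [12] has a negative answer. If the rate $\delta^{1/2}$ is required for $A=\emptyset$, the best exponents are as follows.

| class of rules | best exponent |
|---|---|
| path rules, $\gamma=1$ | $\kappa/2$ |
| black-box rules, $\gamma=1$ | $3\kappa/(4+2\kappa)$ |
| either class, $\gamma\ge2$ | $\kappa/(1+\kappa)$ |

Thus no other discrepancy function of $(u_\alpha^\delta,y_\alpha^\delta,p_\alpha^\delta)$ improves on the choice $\alpha=\delta$. One additional proximal step does improve on it, and $\delta^{-o(1)}$ further steps gain nothing more. The obstruction disappears if only problems with $A=\Omega$ are admitted, see Remark 3.3.

The closest lower bound that we know is due to Blanchard, Hoffmann and Reiß [1, Corollaries 2.2 and 2.5]. They limit the adaptivity of sequential stopping rules for the truncated singular value decomposition under white noise. As in [1], we hide a signal behind the point where the rule has to stop. In [1] the unseen coefficients can be changed freely, whereas here every solve involves the whole operator. We use a resisting oracle and a chain of coupled directions, two ideas from complexity theory [7], [8, Section 2.1.2]. The main new step is to make them work against exact constrained solves and to end with a solution that satisfies the measure condition (Lemma 4.3).

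The lower bounds are worst-case statements about exponents. Their operators are constructed from the rule and are not injective. The bounds on the control are $0\le u\le1$ for path rules and $|u|\le1$ for black-box rules.

Section 2 fixes the setting and the classes of rules. Section 3 contains the error estimates and Section 4 the lower bounds.

## 2. Problem setting and preliminary results.

We work in the setting of [12, Section 4]. The set $\Omega$ is a bounded measurable subset of a Euclidean space, $Y$ is a real Hilbert space, $\mathcal S\in\mathcal L(L^2(\Omega),Y)$ and $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$. The bounds $u_a\le0\le u_b$ belong to $L^\infty(\Omega)$. We write $U_{ad}$ for the feasible set and $P$ for the pointwise projection onto it. Norms without index are Hilbert space norms. We always take $\delta\in(0,1]$. The generic constant $c$ is independent of $\alpha$, $\delta$ and $z_\delta$.

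For a solution $u_0$ of (P) we set

$$y_0:=\mathcal Su_0,\quad p_0:=\mathcal S^\star(z-y_0),\qquad y_\alpha^\delta:=\mathcal Su_\alpha^\delta,\quad p_\alpha^\delta:=\mathcal S^\star(z_\delta-y_\alpha^\delta).$$

A feasible $u_0$ is optimal if and only if $u_0=u_b$ on $\{p_0>0\}$ and $u_0=u_a$ on $\{p_0<0\}$. The regularized solution is characterized by $u_\alpha^\delta=P(p_\alpha^\delta/\alpha)$.

### 2.1. Regularity assumption and basic estimates.

The following is [12, Assumption 3.2] without the $L^1$-term.

**Assumption 2.1** (exponent $\kappa$). *There are a solution $u_0$ of (P), a measurable set $I\supset\{p_0=0\}$ and $w\in Y$ such that $u_0=P(\mathcal S^\star w)$ on $I$, and such that $A:=\Omega\setminus I$ satisfies*

$$\operatorname{meas}\{x\in A:\ |p_0(x)|<\epsilon\}\le c\,\epsilon^\kappa\quad\text{for all }\epsilon>0.$$

The assumption becomes weaker as $\kappa$ decreases. If it holds with $A=\emptyset$, then it holds for every $\kappa$. This is the classical projected source condition [3, Section 5.4].

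From now on $\kappa\in(0,1]$ and $\theta:=\kappa/(1+\kappa)$. With $F(u):=\frac12\|\mathcal Su-z\|^2$ and $F_\delta(u):=\frac12\|\mathcal Su-z_\delta\|^2$ we define

$$E(u):=F(u)-F(u_0),\qquad E_\delta(u):=F_\delta(u)-F_\delta(u_0).$$

The next lemma restates [10, Lemmas 4.11 and 4.12] and [2, Lemmas 8 and 10].

**Lemma 2.2.** *Under Assumption 2.1, all $u\in U_{ad}$ satisfy*

$$\|u-u_0\|_{L^1(A)}\le c\,E(u)^\theta,\qquad (u_0,u_0-u)\le c\,E(u)^\theta .$$

*In particular, $u_0$ is the solution of minimal norm.*

*Proof.* By optimality, $E(u)=\frac12\|\mathcal S(u-u_0)\|^2+\int_\Omega|p_0||u-u_0|$. Splitting $A$ at $|p_0|=\epsilon$ gives $\|u-u_0\|_{L^1(A)}\le E(u)/\epsilon+c\epsilon^\kappa$. Minimizing over $\epsilon$ proves the first estimate. On $I$ we have $u_0(u_0-u)\le(\mathcal S^\star w)(u_0-u)$. Therefore

$$(u_0,u_0-u)\le(w,\mathcal S(u_0-u))+\int_A(u_0-\mathcal S^\star w)(u_0-u)\le c\,\big(E(u)^{1/2}+E(u)^\theta\big).$$

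Since $E$ is bounded on $U_{ad}$ and $\theta\le\frac12$, the second estimate follows. □

**Lemma 2.3.** *All $u\in U_{ad}$ satisfy*

$$E_\delta(u)\ge-\tfrac12\delta^2,\qquad E(u)\le2E_\delta(u)+2\delta^2. \tag{2.1}$$

*Under Assumption 2.1 we have for all $\alpha>0$*

$$\|u_\alpha^\delta-u_0\|^2\le\frac{\delta^2}{\alpha}+c\,\big(E_\delta(u_\alpha^\delta)+\delta^2\big)^\theta, \tag{2.2}$$

$$E_\delta(u_\alpha^\delta)\le\max\big\{\tfrac12\delta^2,\ c\,\alpha^{1+\kappa}\big\}. \tag{2.3}$$

*Proof.* We have $E_\delta(u)=E(u)-(z_\delta-z,\mathcal S(u-u_0))\ge E(u)-\delta\sqrt{2E(u)}$, which implies (2.1). Let $u=u_\alpha^\delta$. Comparing the regularized functional at $u$ and at $u_0$ gives

$$E_\delta(u)+\tfrac\alpha2\|u-u_0\|^2\le\alpha\,(u_0,u_0-u)\le c\,\alpha\,E(u)^\theta.$$

Together with (2.1), this proves (2.2). If $E_\delta(u)>\delta^2/2$, then $E(u)\le6E_\delta(u)$. Hence $E_\delta(u)^{1-\theta}\le c\alpha$, which is (2.3). □

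### 2.2. Two classes of parameter choice rules.

A *rule* assigns a number $\alpha\in(0,1]$ to each triple $(\mathcal S,\delta,z_\delta)$. It may depend on $\Omega$, $Y$, $u_a$ and $u_b$ in any way. Its *exponent* $r(\kappa)$ is the supremum of all $r\ge0$ such that every problem satisfying Assumption 2.1 with exponent $\kappa$ has

$$\sup_{\|z_\delta-z\|\le\delta}\|u^\delta_{\alpha(\mathcal S,\delta,z_\delta)}-u_0\|=O(\delta^r)\quad\text{as }\delta\to0.$$

The constant may depend on the problem. The function $r$ is nondecreasing.

A rule with unrestricted access to $\mathcal S$ could solve any problem internally. To speak of look-ahead we must therefore specify this access. We call $N:(0,1]\to\mathbb N$ *slowly growing* if $\delta^\epsilon N(\delta)\to0$ as $\delta\to0$ for every $\epsilon>0$. In the next two definitions, $N$ is a slowly growing function that does not depend on $\mathcal S$ or $z_\delta$.

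**Definition 2.4.** A rule is a *path rule with look-ahead $\gamma$* if the following holds for some $N$. Suppose that it returns $\alpha$ for $(\mathcal S,\delta,z_\delta)$. Then it returns the same $\alpha$ for $(\tilde{\mathcal S},\delta,z_\delta)$ whenever $\mathcal S$ and $\tilde{\mathcal S}$ produce the same triples $(u_\lambda^\delta,y_\lambda^\delta,p_\lambda^\delta)$ for all $\lambda\ge\alpha^\gamma/N(\delta)$.

The rule [12, (4.1)], truncated at $1$, reads

$$\alpha=\min\big\{1,\ \sup\{\lambda>0:\ \Gamma(\lambda)\le\tfrac12\tau^2\delta^2\}\big\},\qquad\Gamma(\lambda):=\max_{v\in U_{ad}}(p_\lambda^\delta,v-u_\lambda^\delta), \tag{2.4}$$

with a fixed $\tau>0$. It is a path rule with $\gamma=1$ and $N=2$. The same holds with any other condition on $(\lambda,\delta,z_\delta,u_\lambda^\delta,y_\lambda^\delta,p_\lambda^\delta)$ that yields a positive supremum.

**Definition 2.5.** A *request* is of one of two kinds.

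- An *evaluation* $(v,\zeta)\in L^2(\Omega)\times Y$ has the answer $(\mathcal Sv,\mathcal S^\star\zeta)$.
- A *solve* $(\lambda,v,\zeta)$ with $\lambda>0$ has as its answer the minimizer of $\frac12\|\mathcal Su-\zeta\|^2+\frac\lambda2\|u-v\|^2$ over $U_{ad}$.

A *black-box rule with look-ahead $\gamma$* makes at most $N(\delta)$ requests and then returns $\alpha$, where all its solves satisfy $\lambda\ge\alpha^\gamma/N(\delta)$. Each request, the decision to stop, and $\alpha$ are arbitrary functions of $\delta$, $z_\delta$ and the preceding answers.

Steps of iterated Tikhonov regularization and of the Bregman iteration [10] are solves in this sense.

## 3. Error estimates for two discrepancy principles.

We fix $\gamma\ge1$ and $s\in(0,\frac12]$, and set $t=\gamma(1-s)\ge\frac12$. We measure how much one further solve decreases the residual:

$$D_{\rm p}(\alpha):=F_\delta(u_\alpha^\delta)-F_\delta(u^\delta_{\alpha^\gamma}),$$

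$$D_{\rm b}(\alpha):=F_\delta(u_\alpha^\delta)-\min_{v\in U_{ad}}\Big\{F_\delta(v)+\frac{\alpha^\gamma}2\|v-u_\alpha^\delta\|^2\Big\}.$$

For unconstrained equations, a second Tikhonov step also appears in the rule of Raus and Gfrerer, see [4] and [3, Section 4.4]. For $D\in\{D_{\rm p},D_{\rm b}\}$ we define

$$\alpha(\delta):=\max\big\{\alpha=2^{-k}\delta^{2-2s}:\ k\in\mathbb N_0,\ D(\alpha)\le\delta^2\big\}. \tag{3.1}$$

For $\gamma=1$ we have $D_{\rm p}=0$, and the corresponding rule is the a-priori choice $\alpha=\delta^{2-2s}$.

**Lemma 3.1.** *Formula (3.1) defines a path rule for $D=D_{\rm p}$ and a black-box rule for $D=D_{\rm b}$. Both have look-ahead $\gamma$ and test $O(1+|\log\delta|)$ parameters.*

*Proof.* By (2.1), both discrepancies satisfy

$$D(\alpha)\le E_\delta(u_\alpha^\delta)+\tfrac12\delta^2. \tag{3.2}$$

Let $M:=\max_{u\in U_{ad}}\|u\|$. Then $E_\delta(u_\alpha^\delta)\le\alpha M^2/2$, so the test is passed as soon as $\alpha M^2\le\delta^2$. Each test uses two solves, with parameters $\alpha$ and $\alpha^\gamma$, and two evaluations. □

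**Theorem 3.2.** *Let Assumption 2.1 hold with $\kappa\in(0,1]$, and let $\alpha(\delta)$ be given by (3.1). Then*

$$\|u^\delta_{\alpha(\delta)}-u_0\|\le c\,\delta^{R_{\rm p}(\kappa)}\ \text{ if }D=D_{\rm p},\qquad\|u^\delta_{\alpha(\delta)}-u_0\|\le c\,\delta^{R_{\rm b}(\kappa)}\ \text{ if }D=D_{\rm b}.$$

*Proof.* Write $\alpha=\alpha(\delta)$, $u=u_\alpha^\delta$ and $\varepsilon=\|u-u_0\|$. We may assume $\varepsilon>0$. If $\alpha<\delta^{2-2s}$, then $D(2\alpha)>\delta^2$, and (3.2) and (2.3) give $\delta^2\le c\alpha^{1+\kappa}$. So in all cases

$$\delta^2/\alpha\le\delta^{2s}+c\,\delta^{2\theta},\qquad\alpha^\gamma\le\delta^{2t}.$$

Let $D=D_{\rm p}$. By (2.3),

$$E_\delta(u)\le\delta^2+E_\delta(u^\delta_{\alpha^\gamma})\le2\delta^2+c\,\delta^{2t(1+\kappa)}.$$

Now (2.2) gives $\varepsilon^2\le c(\delta^{2s}+\delta^{2\theta}+\delta^{2\kappa t})$, as claimed.

Let $D=D_{\rm b}$. We insert $v=u+\omega(u_0-u)$ with $\omega\in(0,1]$ into the definition of $D_{\rm b}$. Convexity of $F_\delta$ gives

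$$\omega E_\delta(u)-\tfrac12\delta^{2t}\omega^2\varepsilon^2\le D_{\rm b}(\alpha)\le\delta^2.$$

With $\omega=\min\{1,\delta^{1-t}/\varepsilon\}$ we find $E_\delta(u)\le\delta^2+\frac32\delta^{1+t}\varepsilon$. By (2.2) and Young's inequality,

$$\varepsilon^2\le c\big(\delta^{2s}+\delta^{2\theta}+(\delta^{1+t}\varepsilon)^\theta\big)\le\tfrac12\varepsilon^2+c\big(\delta^{2s}+\delta^{2\theta}+\delta^{2(1+t)\theta/(2-\theta)}\big).$$

Since $\theta/(2-\theta)=\kappa/(2+\kappa)$, the proof is complete. □

**Remark 3.3.** If $A=\Omega$, then rule (2.4) has error $O(\delta^{\kappa/(1+\kappa)})$ for every $\kappa\le1$.

To see this, let $u=u_\lambda^\delta$. The integrand of $\Gamma(\lambda)$ equals $\lambda u(u_b-u)$ where $u>0$, equals $\lambda u(u_a-u)$ where $u<0$, and vanishes elsewhere. Since $u_0\in\{u_a,u_b\}$ a.e., Lemma 2.2, (2.1) and the convexity bound $E_\delta(u)\le\Gamma(\lambda)$ give

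$$\Gamma(\lambda)\le c\lambda\|u-u_0\|_{L^1}\le c\lambda\,(\Gamma(\lambda)+\delta^2)^\theta.$$

If $\alpha<1$, we take $\lambda=2\alpha$ and obtain $\delta^2/\alpha\le c\delta^{2\theta}$. For $\alpha=1$ this bound is trivial. Moreover, $E_\delta(u_\lambda^\delta)$ is continuous and nondecreasing in $\lambda$, so $E_\delta(u_\alpha^\delta)\le\tau^2\delta^2/2$. The claim follows from (2.2).

## 4. Lower bounds.

The examples are direct sums of small problems, one for each noise level in a rapidly decreasing sequence. Each small problem has two versions which the rule cannot tell apart without using a small parameter.

Let $J$ be an interval of length at most $1$, and let $0<\delta\le\rho\le\frac12$. A *block* $(T,z,u)$ consists of an operator $T:L^2(J)\to\ell^2$ with $\|T^\star\|_{\mathcal L(\ell^2,L^\infty)}\le2$, data $z$ with $\|z\|\le2\rho$, and a solution $u$ of the associated problem (P). Its residual is $z-Tu$, and its adjoint state is $p=T^\star(z-Tu)$.

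- The block is *regular* if $u=P(T^\star w)$ on $J$ for some $w$ with $\|w\|\le2\rho$.
- It is *critical of size $m$* if there is a set $B\subset J$ of measure $m$ such that $|p|\ge m^{1/\kappa}$ on $B$, and $u=P(T^\star w)$ on $J\setminus B$ for some $w$ with $\|w\|\le2\rho$.

### 4.1. Two blocks with the same path.

**Lemma 4.1.** *Let $u_a=0$, $u_b=1$ and $0<a\le\delta$. Put $m:=(a\rho/2)^\kappa$ and $L:=\operatorname{meas}(J)-m$, and suppose that $a\le L$ and $m\le\rho L$. Then there are $\hat z\in\ell^2$, a regular block, and a critical block of size $m$, with the following properties.*

1. *The data of both blocks are within $\delta/2$ of $\hat z$, and their residuals are equal.*
2. *For the data $\hat z$ and every $\lambda\ge a$, both operators give the same regularized control, state and adjoint state.*
3. *These controls have distance at least $\sqrt m$ from the solution of the critical block.*

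*Proof.* Take $B\subset J$ of measure $m$ and orthonormal vectors $e,f,g\in\ell^2$. For $i\in\{0,1\}$ define

$$T_iu:=\Big(\int_{J\setminus B}u\Big)\,g+\Big(\int_Bu\Big)\Big(\frac a2f-g+i\,e\Big),\qquad\hat z:=\rho f+L\rho\,g.$$

Let $\lambda\ge a$, $x:=\rho L/(L+\lambda)$ and $u:=x\chi_{J\setminus B}$. For both values of $i$ we have $T_iu=Lxg$ and $\hat z-T_iu=\rho f+\lambda xg$. The adjoint state equals $\lambda x$ on $J\setminus B$. On $B$ it equals

$$\rho\Big(\frac a2-\frac{\lambda L}{L+\lambda}\Big)\le0.$$

Thus $u$ is the regularized solution for both operators, which proves 2.

Put $\bar z:=\rho f-\frac{a\rho}2e$. The regular block has the operator $T_1$, the control $\rho\chi_{J\setminus B}$ and the data $\hat z-\frac{a\rho}2e$. Its residual is $\bar z$, and $T_1^\star\bar z=0$. The source condition holds with $w=\rho g$.

The critical block has the operator $T_0$, the control $\chi_B+(\rho+m/L)\chi_{J\setminus B}$ and the data $\hat z+\frac a2(mf-\rho e)$. Its residual is again $\bar z$, and $T_0^\star\bar z=\frac{a\rho}2\chi_B=m^{1/\kappa}\chi_B$. Hence the control is optimal. On $J\setminus B$ the source condition holds with $w=(\rho+m/L)g$.

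The required norm bounds and property 1 follow from $a\le\delta\le\rho\le\frac12$ and $m\le\rho L$. Property 3 follows by comparing the controls on $B$. □

### 4.2. Two blocks with the same answers.

We need the following form of Lyapunov's convexity theorem, see [5].

**Lemma 4.2.** *Let $B$ be a bounded interval, let $V\subset L^2(B)$ be a finite-dimensional subspace, and let $h$ be measurable with $|h|\le1$. Then there is $u$ with $|u|=1$ a.e. on $B$ and $u-h\perp V$.*

To each request answered with an operator $T$ we attach a *record* in $L^2\times\ell^2$. For an evaluation $(v,\zeta)$ the record is $(v,\zeta)$. For a solve $(\lambda,v,\zeta)$ with answer $u$ it is $(u,d)$, where $d:=\zeta-Tu$. This answer is characterized by

$$(\lambda(u-v)-T^\star d,\ \tilde u-u)\ge0\quad\text{for all feasible }\tilde u. \tag{4.1}$$

Suppose that $\tilde T$ agrees with $T$ on the first component of the record, and that $\tilde T^\star$ agrees with $T^\star$ on the second. Then $\tilde T$ gives the same answer and the same record.

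**Lemma 4.3.** *Let $u_a=-1$, $u_b=1$, let $n\ge2$ be an integer, and let $0<a\le\rho^2$. Put*

$$m:=\Big(\frac{\delta\sqrt a}{48\,n^3}\Big)^{2\kappa/(2+\kappa)}$$

*and suppose that $a\le m\le\operatorname{meas}(J)$. Assume that finitely many requests have already been answered with the zero operator.*

*Then there are $\hat z\in\ell^2$ and a strategy for answering, one after the other, any $n-1$ further requests whose solves have $\lambda\ge a$. After the last answer there are a regular block and a critical block of size $m$ with the following properties.*

1. *The data of both blocks are within $\delta/2$ of $\hat z$. Their residuals are equal and have squared norm $\rho^2+\delta^2/(4n)$.*
2. *Both operators reproduce all answers, including the earlier ones.*
3. *The solution of the critical block has distance at least $\sqrt m/2$ from the first component of every record.*

*Proof.* Fix an interval $B\subset J$ of length $m$ and set

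$$\sigma:=\frac{\sqrt a}{3n},\qquad b:=\frac{\delta}{2n},\qquad\mu:=\frac{\sigma b}\rho\le\min\{\sigma,b\}.$$

We call $\varphi$ a *sign function* if $|\varphi|=m^{-1/2}\chi_B$. By Lemma 4.2 with $h=0$, there is a sign function orthogonal to any given finite-dimensional space. Let $V_k$ and $W_k$ be the spans of the first and of the second components of all records present after $k$ of the further requests.

*Step 1: the invariants.* We construct orthonormal vectors $f,g_0,g_1,\dots$, orthonormal sign functions $\varphi_0,\varphi_1,\dots$, vectors $\xi_k\in\operatorname{span}\{g_0,\dots,g_k\}$, and numbers $|\beta_k|\le2$. They define

$$T_ku:=(u,\varphi_0)(\mu f+\sigma g_0)+\sigma\sum_{i=1}^k(u,\varphi_i)(g_i-\xi_{i-1}),$$

$$\bar z_k:=\rho f-b\sum_{i=0}^kg_i,\qquad h_k:=\sum_{i=0}^k\beta_i\varphi_i.$$

The operator $T_k$ will reproduce all answers and records up to step $k$, and we will have

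$$\xi_k\perp W_k,\quad\|\xi_k\|\le2,\quad(\xi_k,\bar z_k)=-b,\quad T_k^\star\bar z_k=0,\quad T_kh_k=\mu f+\sigma\xi_k. \tag{4.2}$$

To start, choose $f,g_0\perp W_0$ and $\varphi_0\perp V_0$. Set $\xi_0:=g_0$, $\beta_0:=1$ and $\hat z:=\rho f$. Then $T_0$ reproduces the earlier answers, and (4.2) holds because $\mu\rho=\sigma b$.

*Step 2: answering a request.* Let the next request be $(v,\zeta)$ or $(\lambda,v,\zeta)$. For a solve, let $u^\circ$ be the answer that $T_k$ would give, and put $d^\circ:=\zeta-T_ku^\circ$. For an evaluation put $u^\circ:=0$. Choose

$$g=g_{k+1}\perp W_k,\zeta,f,g_0,\dots,g_k,\qquad\varphi=\varphi_{k+1}\perp V_k,u^\circ,\varphi_0,\dots,\varphi_k.$$

We answer the request with $T_{k+1}=T_k+\sigma(\cdot,\varphi)(g-\xi_k)$. Since $\varphi\perp V_k$ and $g-\xi_k\perp W_k$, this operator reproduces the previous answers and records.

Let $d$ be the second component of the new record. We claim that

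$$(g,d)=\eta\,(\xi_k,d)\quad\text{for some }|\eta|\le\tfrac14. \tag{4.3}$$

For an evaluation we have $d=\zeta$ and can take $\eta=0$.

For a solve with answer $u$, put $x:=(\xi_k,d^\circ)$. We have $(g,d^\circ)=0$ and $T_{k+1}u^\circ=T_ku^\circ$. Consequently

$$d-d^\circ=-T_{k+1}(u-u^\circ),\qquad T_{k+1}^\star d-T_k^\star d^\circ=T_{k+1}^\star(d-d^\circ)-\sigma x\varphi.$$

Adding the inequalities (4.1) for $u$ and for $u^\circ$ therefore gives

$$\lambda\|u-u^\circ\|^2+\|d-d^\circ\|^2\le\sigma|x|\,\|u-u^\circ\|.$$

By Young's inequality and $\lambda\ge a$,

$$\|d-d^\circ\|\le\frac{\sigma|x|}{2\sqrt\lambda}\le\frac{|x|}{12}.$$

Thus $|(g,d)|\le|x|/12$ and $|(\xi_k,d)|\ge5|x|/6$. This proves (4.3), with $\eta=0$ if $x=0$.

Now set

$$\beta_{k+1}:=\frac1{1-\eta},\qquad\xi_{k+1}:=\frac{g-\eta\,\xi_k}{1-\eta}.$$

The vector $\xi_{k+1}$ is orthogonal to $W_k$ and, by (4.3), to $d$. Its norm is at most $\frac43(1+\frac12)=2$. Both $g$ and $\xi_k$ have inner product $-b$ with $\bar z_{k+1}$. Together with $T_k^\star g=0$, this gives $(\xi_{k+1},\bar z_{k+1})=-b$ and $T_{k+1}^\star\bar z_{k+1}=0$. Finally,

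$$T_{k+1}h_{k+1}=\mu f+\sigma\xi_k+\sigma\,\frac{g-\xi_k}{1-\eta}=\mu f+\sigma\xi_{k+1}.$$

So (4.2) holds for $k+1$.

*Step 3: the two blocks.* Let $k=n-1$ and drop this index. The regular block is $(T,\bar z,0)$, with $w=0$. The control $0$ is optimal because $T^\star\bar z=0$.

For the critical block put $\omega:=\sqrt m/(4n)$, so that $|\omega h|\le\frac12$. By Lemma 4.2 there is $u^\sharp$ with $|u^\sharp|=\chi_B$ such that

$$\psi:=u^\sharp-\omega h\ \perp\ V,\varphi_0,\dots,\varphi_{n-1}.$$

On $B$ the function $\psi$ has the sign of $u^\sharp$, and $\frac12\le|\psi|\le\frac32$. Moreover, $T\psi=0$ and

$$(\psi,u^\sharp)=\|\psi\|^2=m-\|\omega h\|^2\in[\tfrac34m,m].$$

Define

$$T^\sharp:=T-\frac{\omega\sigma}{\|\psi\|^2}(\cdot,\psi)\,\xi,\qquad z^\sharp:=\bar z+\omega\mu f.$$

Since $\psi\perp V$ and $\xi\perp W$, property 2 holds. By (4.2) we have $T^\sharp u^\sharp=\omega Th-\omega\sigma\xi=\omega\mu f$. So the residual is $\bar z$, and the adjoint state is

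$$p=(T^\sharp)^\star\bar z=\frac{\omega\sigma b}{\|\psi\|^2}\,\psi.$$

It has the sign of $u^\sharp$ on $B$ and vanishes elsewhere. Hence $u^\sharp$ is optimal. On $B$ we have

$$|p|\ge\frac{\omega\sigma b}{2m}=\frac{\delta\sqrt a}{48n^3\sqrt m}=m^{1/\kappa}.$$

Outside $B$ the source condition holds with $w=0$.

The adjoints of $T^\sharp$ and of all $T_k$ have $\mathcal L(\ell^2,L^\infty)$-norm at most

$$\frac{2\sigma+3\sigma(n-1)}{\sqrt m}+\frac{4\omega\sigma}m\le\frac{3n\sigma}{\sqrt m}=\sqrt{a/m}\le1.$$

The squared distances of $\bar z$ and $z^\sharp$ from $\hat z$ are at most $(n+1)b^2\le\delta^2/4$. In particular, both data have norm at most $2\rho$. Together with $\|\bar z\|^2=\rho^2+nb^2$, this proves 1.

For $v\in V$ we have $(u^\sharp-v,\psi)=\|\psi\|^2$. Thus $\|u^\sharp-v\|\ge\|\psi\|\ge\sqrt m/2$, which is 3. □

### 4.3. Assembling the blocks.

We split $\Omega=(0,1)$ into disjoint intervals $J_j$ and $J_j'$, $j\ge1$, each of length $2^{-j-1}$. We put $Y:=\bigoplus_{j\ge1}(\ell^2\oplus\mathbb R)$. Let $s\in(0,\frac12]$, and let positive numbers $\rho_j,\delta_j,m_j$ satisfy

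$$\rho_1=\tfrac12,\quad\rho_{j+1}=\frac{\delta_j}8,\quad\delta_j\le\rho_j^{\,j+1},\quad\delta_j^{2s}\le2^{-j-1},\quad m_{j+1}\le\frac{m_j}2. \tag{4.4}$$

Set $\bar\alpha_j:=\delta_j^{2-2s}$.

For each $j$ let $(T^{(j)},z^{(j)},u^{(j)})$ be a block on $J_j$ with $\rho=\rho_j$. We assume that it is regular, or critical of size $m_j$, and that $\|z^{(j)}-\hat z_j\|\le\delta_j/2$ for a given vector $\hat z_j$. With $\varphi_j':=2^{(j+1)/2}\chi_{J_j'}$ we define

$$(\mathcal Su)_j:=\big(T^{(j)}(u|_{J_j}),\ \sqrt{\bar\alpha_j}\,(u,\varphi_j')\big),\qquad z:=\big((z^{(j)},0)\big)_{j\ge1}.$$

The intervals are disjoint and $\bar\alpha_j\le2^{-j-1}$, so $\|\mathcal S^\star\|_{\mathcal L(Y,L^\infty)}\le2$. Problem (P), its regularizations and all requests decouple over the intervals. The function $u_0$ that equals $u^{(j)}$ on $J_j$ and $0$ on $J_j'$ solves (P).

The noisy data are

$$(z_{\delta_j})_i:=\begin{cases}(z^{(i)},0)&\text{if }i<j,\\(\hat z_j,\ \delta_j/2)&\text{if }i=j,\\(0,0)&\text{if }i>j.\end{cases}$$

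They depend only on $\hat z_j$ and on the blocks with index less than $j$.

**Lemma 4.4.** *For every choice of the blocks the following holds.*

1. *$\|z-z_{\delta_j}\|\le\delta_j$ for all $j$.*
2. *Assumption 2.1 holds with exponent $\kappa$. If only finitely many blocks are critical, it holds with $A=\emptyset$.*
3. *$\|u_\alpha^{\delta_j}-u_0\|\ge\delta_j^s/4$ for all $\alpha\in(0,\bar\alpha_j]$.*

*Proof.* We have $\|z-z_{\delta_j}\|^2\le\frac12\delta_j^2+4\sum_{i>j}\rho_i^2\le\frac12\delta_j^2+8\rho_{j+1}^2\le\delta_j^2$. This is 1.

Let $A$ be the union of the sets $B$ of the critical blocks. The source elements of the blocks are square summable. They form an element $w\in Y$ with $u_0=P(\mathcal S^\star w)$ outside $A$. On $A$ we have $p_0\neq0$, and

$$\operatorname{meas}\{x\in A:|p_0(x)|<\epsilon\}\le\sum_{j:\ m_j<\epsilon^\kappa}m_j\le2\epsilon^\kappa.$$

If only finitely many blocks are critical, then $|p_0|$ is bounded away from zero on $A$. By the optimality condition, $u_0=P(\mathcal S^\star w+Kp_0)$ then holds on all of $\Omega$ for large $K$. Since $p_0$ lies in the range of $\mathcal S^\star$, this proves 2.

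On $J_j'$ the unconstrained regularized solution is $x\varphi_j'$ with

$$x=\frac{\sqrt{\bar\alpha_j}\,\delta_j}{2(\bar\alpha_j+\alpha)}\in(0,\delta_j^s/2].$$

It is feasible by (4.4). For $\alpha\le\bar\alpha_j$ we have $x\ge\delta_j^s/4$, which proves 3. □

We first record the usual bound obtained by balancing bias and noise. It holds for all rules.

**Corollary 4.5.** *Every rule satisfies $r(\kappa)\le\kappa/(1+\kappa)$ for all $\kappa\in(0,1]$.*

*Proof.* Take $s=\theta$. For every $j$ use the critical block of Lemma 4.1 with $a=\bar\alpha_j=\delta_j^{2/(1+\kappa)}$. The hypotheses of that lemma and (4.4) hold if the $\delta_j$ are successively chosen small enough. For $\alpha\le\bar\alpha_j$ the error is at least $\delta_j^\theta/4$. For $\alpha\ge\bar\alpha_j$ it is at least $\sqrt{m_j}$. Since $\delta_j^{1/(j+1)}\le\rho_j\le1$, we have $\sqrt{m_j}=\delta_j^{\theta+o(1)}$. □

Accordingly, we call a rule *order optimal for $\kappa$* if $r(\kappa)=\kappa/(1+\kappa)$.

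### 4.4. The best possible exponents.

**Theorem 4.6.** *Let $\gamma\ge1$, $s\in(0,\frac12]$, $t=\gamma(1-s)$ and $\kappa\in(0,1)$. Let a rule with look-ahead $\gamma$ be given. If it is a path rule, put $q:=\kappa t$ and $u_a:=0$. If it is a black-box rule, put $q:=\kappa(1+t)/(2+\kappa)$ and $u_a:=-1$.*

*Then there are a problem (P) with $\Omega=(0,1)$ and $u_b=1$, noise levels $\delta_j\to0$, and data with $\|z-z_{\delta_j}\|\le\delta_j$, such that the parameters $\alpha_j$ returned by the rule satisfy one of the following alternatives.*

*(A) Assumption 2.1 holds with $A=\emptyset$, and $\|u_{\alpha_j}^{\delta_j}-u_0\|\ge\delta_j^s/4$ for all large $j$.*

*(B) Assumption 2.1 holds with exponent $\kappa$, and $\|u_{\alpha_j}^{\delta_j}-u_0\|\ge\delta_j^{q+o(1)}$ for infinitely many $j$.*

*Proof.* Let $N$ be the function that belongs to the rule, and put

$$a_j:=\frac{\bar\alpha_j^\gamma}{N(\delta_j)}=\frac{\delta_j^{2t}}{N(\delta_j)}\le\bar\alpha_j\le\delta_j.$$

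For a path rule, let $m_j$ be given by Lemma 4.1 with $(a,\delta,\rho)=(a_j,\delta_j,\rho_j)$. For a black-box rule, let it be given by Lemma 4.3 with the same values and $n_j:=N(\delta_j)+2$.

We choose the $\delta_j$ successively so small that (4.4) and the hypotheses of the respective lemma hold. For the hypothesis $a_j\le m_j$ of Lemma 4.3 this is possible because $N$ is slowly growing and $q<(1+t)/3\le t$. In both cases

$$\sqrt{m_j}=\delta_j^{q+o(1)}\quad\text{as }j\to\infty.$$

We now select the blocks one after the other, such that the final problem has the following property for every $j$:

$$\begin{aligned}&\text{block $j$ is regular and }\alpha_j<\bar\alpha_j,\quad\text{or}\\&\text{block $j$ is critical and }\|u_{\alpha_j}^{\delta_j}-u_0\|\ge\sqrt{m_j}/2.\end{aligned} \tag{4.5}$$

By Lemma 4.4, this gives (A) if finitely many blocks are critical, and (B) otherwise.

*Path rules.* Let the blocks $i<j$ be selected. Take all other blocks provisionally as the regular blocks of Lemma 4.1. Let $\alpha$ be the parameter that the rule returns for this operator and $(\delta_j,z_{\delta_j})$. The blocks $i>j$ have no influence on the path, because their noisy data vanish.

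If $\alpha<\bar\alpha_j$, we select the regular block at $j$. The final operator then has the same path as the provisional one, so $\alpha_j=\alpha$.

If $\alpha\ge\bar\alpha_j$, we select the critical block. The two paths then agree for $\lambda\ge a_j$, and $\alpha^\gamma/N(\delta_j)\ge a_j$. Hence again $\alpha_j=\alpha$. Since $\alpha_j\ge a_j$, property 3 of Lemma 4.1 gives (4.5).

*Black-box rules.* We let the rule make one additional last request, namely the solve $(\alpha,0,z_\delta)$ with the returned parameter. Its answer is $u_\alpha^\delta$. At noise level $\delta_j$ the extended rule makes at most $n_j-1$ requests, and all its solves still satisfy $\lambda\ge\alpha^\gamma/N(\delta_j)$.

At the beginning of stage $j$, the blocks $i<j$ are selected. On each $J_i$ with $i\ge j$, finitely many requests have been answered with the zero operator. Lemma 4.3 provides $\hat z_j$, and hence $z_{\delta_j}$. We run the extended rule on $(\delta_j,z_{\delta_j})$ and answer its requests componentwise:

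- on $J_i$ with $i<j$ and on all $J_i'$, with the operators already fixed;
- on $J_j$, with the strategy of Lemma 4.3;
- on $J_i$ with $i>j$, with the zero operator.

We interrupt the run as soon as it asks for a solve with $\lambda<a_j$. At every moment, the answers given so far are those of one admissible operator, whose $j$-th block is the current $T_k$. So at most $n_j-1$ requests occur. If fewer have been answered, we complete the strategy with evaluations $(0,0)$.

We select the regular block if the run was interrupted, and the critical block otherwise.

By property 2 of Lemma 4.3, applied to block $j$ and to all later blocks, the final operator $\mathcal S$ reproduces every answer of stage $j$. So the true run of the rule on $(\mathcal S,\delta_j,z_{\delta_j})$ begins with the simulated run.

If the simulation was interrupted, the true run contains a solve with

$$\alpha_j^\gamma/N(\delta_j)\le\lambda<\bar\alpha_j^\gamma/N(\delta_j).$$

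Hence $\alpha_j<\bar\alpha_j$. Otherwise the two runs coincide, and $u_{\alpha_j}^{\delta_j}|_{J_j}$ is the first component of a record. Then property 3 of Lemma 4.3 gives (4.5). □

We can now show that the rules of Section 3 cannot be improved.

**Theorem 4.7.** *Let $\gamma\ge1$. For every path rule with look-ahead $\gamma$ there is $s\in(0,\frac12]$ such that*

$$r(\kappa)\le R_{\rm p}(\kappa)\quad\text{for all }\kappa\in(0,1].$$

*For every black-box rule with look-ahead $\gamma$ the same holds with $R_{\rm b}$. If $r(1)>0$, one can take $s=r(1)$. The rules (3.1) attain these bounds.*

*Proof.* If $r(1)=0$, then $r$ vanishes identically and any $s$ will do. Otherwise put $s:=r(1)$. Monotonicity of $r$ and Corollary 4.5 give $s\le\frac12$ and $r(\kappa)\le\min\{s,\kappa/(1+\kappa)\}$. Since $t\ge\frac12$, we have $R_{\rm p}(1)=R_{\rm b}(1)=s$. This settles $\kappa=1$.

For $\kappa<1$ we apply Theorem 4.6 with $s'\in(0,s)$ in place of $s$. Alternative (A) would imply $r(1)\le s'$. Hence (B) holds, and $r(\kappa)\le q$ with $q$ formed from $s'$. Letting $s'\to s$ gives the third bound in (1.1).

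Attainment follows from Theorem 3.2. □

**Corollary 4.8.**

1. *Let a rule with look-ahead $1$ have error $O(\delta^{1/2})$ on every problem with $u_0=P(\mathcal S^\star w)$ on $\Omega$. Then, for all $\kappa\in(0,1]$, we have $r(\kappa)\le\kappa/2$ if it is a path rule, and $r(\kappa)\le3\kappa/(4+2\kappa)$ if it is a black-box rule. Both bounds are attained.*
2. *Let $0<\kappa_1<\kappa_2\le1$. In either class, there is a rule with look-ahead $\gamma$ that is order optimal for both $\kappa_1$ and $\kappa_2$ if and only if*
$$\gamma\ge\frac{1+\kappa_2}{1+\kappa_1}.$$
3. *In either class, there is a rule with look-ahead $\gamma$ that is order optimal for all $\kappa\in(0,1]$ if and only if $\gamma\ge2$.*

*Proof.* In 1, alternative (A) of Theorem 4.6 is excluded for every $s<\frac12$. Letting $s\to\frac12$ in (B) gives the bounds for $\kappa<1$. Corollary 4.5 gives them for $\kappa=1$. They are attained by (3.1) with $s=\frac12$.

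For 2, note that the third entry of either minimum in (1.1) is at least $\kappa/(1+\kappa)$ exactly when $t\ge1/(1+\kappa)$. By Theorem 4.7, order optimality for $\kappa_2$ forces $1-s\le1/(1+\kappa_2)$. Order optimality for $\kappa_1$ forces $\gamma(1-s)\ge1/(1+\kappa_1)$. This proves necessity. For sufficiency, use (3.1) with $s=\kappa_2/(1+\kappa_2)$.

For 3, necessity follows from 2 with $\kappa_2=1$ and $\kappa_1\to0$. For sufficiency, use (3.1) with $s=\frac12$. □

**Remark 4.9.** Knowing the optimal value of (P) does not remove the obstruction. In Lemmas 4.1 and 4.3 the two blocks have the same residual, and its norm depends only on $\rho_j,\delta_j,a_j,n_j$. Thus $\|z-y_0\|$ is fixed before any block is selected. Theorem 4.6 therefore remains true for rules that receive this number as an additional input, provided that $N$ does not depend on it.

**Remark 4.10.** The need for small parameters does not depend on the output being a Tikhonov minimizer. Consider a deterministic method that makes a slowly growing number of requests and then returns an arbitrary function. Suppose that, for some $\kappa<1$, its error is $O(\delta^{\kappa/(1+\kappa)})$ on every problem satisfying Assumption 2.1 with this exponent. Let $\frac12\le t<1/(1+\kappa)$. Then there is a problem with $A=\emptyset$ on which the method uses solves with $\lambda<\delta_j^{2t}$, for suitable data with noise levels $\delta_j\to0$.

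To see this, repeat the black-box part of the proof of Theorem 4.6 with $s=\frac12$ and $a_j=\delta_j^{2t}$. As the last request, take an evaluation at the returned function. Since $\kappa(1+t)/(2+\kappa)<\kappa/(1+\kappa)$, only finitely many blocks can be critical. So all but finitely many runs are interrupted.

Two questions remain open. Our proofs do not cover randomized rules. They also give no lower bound for a rule designed for one fixed operator, such as the solution operator of the Poisson equation, where further structure could lead to better exponents.

## REFERENCES

[1] G. Blanchard, M. Hoffmann, and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12, 2018. arXiv:1710.07278.

[2] N. von Daniels. Tikhonov regularization of control-constrained optimal control problems. *Comput. Optim. Appl.*, 70, 2018. arXiv:1704.05797.

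[3] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

[4] H. Gfrerer. An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates. *Math. Comp.*, 49:507–522, 1987.

[5] J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. *J. Math. Mech.*, 15:971–972, 1966.

[6] P. Mathé and S. V. Pereverzev. Geometry of linear ill-posed problems in variable Hilbert scales. *Inverse Problems*, 19:789–803, 2003.

[7] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[8] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[9] F. Pörner. A priori stopping rule for an iterative Bregman method for optimal control problems. arXiv:1608.06771, 2016.

[10] F. Pörner and D. Wachsmuth. An iterative Bregman regularization method for optimal control problems with inequality constraints. *Optimization*, 65, 2016. arXiv:1603.05792.

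[11] D. Wachsmuth. Adaptive regularization and discretization of bang-bang optimal control problems. *Electron. Trans. Numer. Anal.*, 40:249–267, 2013.

[12] D. Wachsmuth and G. Wachsmuth. On the regularization of optimization problems with inequality constraints. Preprint, to which our numbering refers. See also: Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. *Control Cybernet.*, 40(4):1125–1158, 2011.
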